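# The Exact Price of Ignoring the Number of Arms in Bandits with Heavy-Tailed Rewards

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider $K$-armed stochastic bandits whose rewards have $p$-th moment at most $\nu$, where $1<p\le2$ and $1/p+1/q=1$. The perturbed policy APE² of Lee, Yang, Lim and Oh attains the optimal rate $T^{1/p}$, but its bound contains a factor $\ln K$ and a term exponential in $\nu$. We trace both to one cause: the index of an action does not use $K$. Under a mild regularity assumption, we determine the best regret of all such index policies, including the leading constants. When $\nu$ is known, it is asymptotically $(ps_p\nu)^{1/p}(K\ln K)^{1/q}T^{1/p}$, where $s_p$ is the best constant in a scalar inequality. For $p=2$, and for sub-Gaussian rewards, this equals $\sqrt{\nu KT\ln K}$. When $\nu$ is unknown, a bound $(g\ln K+f(\nu))K^{1/q}T^{1/p}$ requires $\ln f(\nu)\ge(1-o(1))\,\nu/(pq^{2p-1}g^p)$, and this exponent is sharp. The matching policy combines a one-sided influence function with a perturbation that is lighter than the error of its estimator.

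## 1 Introduction

In a multi-armed bandit (MAB), an agent repeatedly selects one of $K$ actions and observes a reward for that action only. Many exploration methods are index policies: every action receives a score computed from its own rewards, and the highest score wins. In UCB, Thompson sampling and perturbation-based exploration, the scoring rule is the same for any number of actions. We call such policies *$K$-free*.

When rewards only have a $p$-th moment bounded by $\nu$, the minimax regret has order $\nu^{1/p}K^{1/q}T^{1/p}$ [4, 16]. Lee et al. [14] proposed APE², which adds an independent perturbation to a robust estimate with a free scale $c$. With exponential perturbations it is $K$-free, it does not use $\nu$, and their analysis gives regret

$$O\Big(K+\big(c\ln K+c\,e^{b_p\nu/c^p}\big)K^{1/q}T^{1/p}\Big), \tag{1}$$

where $b_p$ depends only on $p$. The two excess terms appear unrelated. The logarithm is the size of the largest of $K$ perturbations, while the exponential comes from a Chernoff bound for the estimator. One might therefore expect a better perturbation to remove the first and a better estimator to remove the second. This leads to our question: *which pairs of excess terms can a $K$-free policy have?*

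We show that the two terms are tied together. An action that looks poor cannot tell whether it is one of very many such actions or the only one. In the first case it should be dropped early. In the second it should be tried for longer, since it may hide a rare large reward. Our contributions are as follows.

- First, we prove a lower bound for all regular $K$-free policies, whatever their estimator and perturbation. None of them is minimax optimal.
- Second, we propose a one-sided robust estimator and a regret analysis that allows perturbations lighter than the estimation error.
- Third, for known $\nu$, we reduce the factor $\ln K$ to $(\ln K)^{1/q}$ and find its optimal coefficient.
- Finally, for unknown $\nu$, we find the exact trade-off between the two terms. In particular, the pairing of $c\ln K$ with $e^{\Theta(\nu/c^p)}$ in (1) cannot be improved in this class.

## 2 Preliminaries

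**Stochastic Bandits with Heavy-Tailed Rewards.** The $n$-th play of action $a$ reveals $Y_{a,n}$. These variables are independent, and their law depends only on $a$. It has mean $r_a\in[0,1]$. As in [4], the noise law may vary with the action. Let $r^\star=\max_ar_a$ and $\Delta_a=r^\star-r_a$. The regret of the actions $a_1,\dots,a_T$ is $\mathcal R_T=\mathbb E\sum_t\Delta_{a_t}$.

We use two classes of laws with mean $r\in[0,1]$:

- $\mathcal H_\nu$ consists of those with $\mathbb E|Y|^p\le\nu$.
- $\mathcal G_\nu$ consists of those with $\mathbb Ee^{u(Y-r)}\le e^{\nu u^2/2}$ for all real $u$. For this class we set $p=q=2$.

Let $\mathcal R(K,T;\mathcal C)$ be the worst regret of a given policy over $K$-armed problems with laws in $\mathcal C$. Define

$$M_{K,T}=K^{1/q}T^{1/p},\qquad \rho(K;\mathcal C)=\sup_{T\ge K}\frac{\mathcal R(K,T;\mathcal C)}{M_{K,T}}.$$

A policy attains the minimax rate when $\rho$ is bounded in $K$.

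**Related Work.** Bubeck et al. [4] introduced robust UCB, whose excess factor $(\ln T)^{1/q}$ was shown to be tight in [14]. Wei and Srivastava [16] and Lee and Lim [13] removed the logarithmic factors. Like MOSS [3] and MOTS [11], their policies put $K$ into the index. Our results explain why some such step is needed.

Lower bounds with a power of $\ln K$ are known for Gaussian Thompson sampling [1], Boltzmann–Gumbel exploration [6], perturbed sample means with a prescribed tail [12], and APE² [14]. Each measures the excess exploration of a given perturbation, so it becomes weaker as the perturbation gets lighter. We know of no earlier bound of this kind that covers arbitrary indices. Gore and Kalyanakrishnan [9] also ask what global information an index needs. They rule out polylogarithmic regret for local, asynchronously updated indices by comparing problems with two and three arms. Our class permits a clock and resampling, which both escape their obstruction.

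For unknown $\nu$, Genalti and Metelli [8], building on Hadiji and Stoltz [10], studied guarantees proportional to $\nu^{1/p}$. These force a worse power of $T$. We keep $T^{1/p}$, as [14] does, and ask for the best dependence on $\nu$.

## 3 Sub-Optimality of $K$-Free Index Policies

A *$K$-free policy* first plays each action once. In every round $t>K$, each action independently draws an index $I$ from a law $Q_t(\cdot\mid y_1,\dots,y_n)$, where $y_1,\dots,y_n$ are its own past rewards. An action with the largest index is played, with ties broken arbitrarily. The kernel $Q_t$ may depend on $T$ and on any parameter of the reward class, but not on $K$ or on the action.

**Assumption 1.** The policy is $K$-free and has the following properties.

- **(A1)** For each history and each $\ell$, the probability $Q_t(I>\ell\mid y_1,\dots,y_n)$ is nondecreasing in $t$.
- **(A2)** For each $\epsilon>0$ there are $\kappa,y_0,A>0$ such that the following holds for $T\ge3$ and $1\le n<t\le T$. If the history consists of $n$ copies of a number $y\in(0,y_0]$, then
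$$Q_t\big(I>(1-\epsilon)y\big)\ge\kappa,\qquad Q_t\big(I>(1+\epsilon)y+(\ln T)^An^{-1/q}\big)\le\epsilon .$$

Condition (A1) is automatic if the index ignores $t$. Condition (A2) says that, on noiseless data, the index is sometimes not pessimistic and is rarely far too large. It places no restriction on noisy histories.

The assumption holds for APE² with any fixed perturbation $G$ such that $\mathbb P(G\ge0)>0$, because its estimate on constant data is $y+O(y^p)$. After the initial plays, it also holds for Gaussian Thompson sampling, Boltzmann–Gumbel exploration, and UCB with exploration function $\ln t$, $\ln(t/n)$ or $\ln(T/n)$.

**Theorem 1.** *Fix a policy satisfying Assumption 1 and $\epsilon\in(0,1/10)$. There is a constant $C$ with the following property. Suppose that*

$$K\ge C,\qquad T\ge CK,\qquad (\ln T)^CT^{-1/q}\le\Delta\le1/C .$$

*Let $P$ and $P'$ be laws with means $0$ and $\Delta$. Put $n_0=\lceil(1+3\epsilon)T/K\rceil$, $k=\lceil C\ln T\rceil$, and*

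$$\beta=\inf\{P'^{\otimes n_0}(E):P^{\otimes n_0}(E)\ge\epsilon^2/2\}.$$

*Then at least one of the following holds.*

*(a) On the problem with $K-1$ actions of law $P$ and one action of constant reward $(1-3\epsilon)\Delta$, we have $\mathcal R_T\ge(1-7\epsilon)\Delta T$.*

*(b) On the problem with one action of law $P'$ and $k-1$ actions of constant reward $(1-\epsilon)\Delta$, we have $\mathcal R_T\ge\beta\Delta T/C$.*

The proof, in Appendix A, considers how long an action of law $P$ needs to collect $n_0$ plays against a fixed competing index. If this time is short, $K-1$ such actions take almost all rounds in problem (a). If it is long, the optimal action of problem (b) is starved whenever its rewards resemble a sample from $P$.

## 4 Perturbed Exploration with a One-Sided Robust Estimator

Call a pair $(\alpha,b)\in[0,\infty)^2$ *admissible* if

$$e^{-x-\alpha|x|^p}\le1-x+b|x|^p\quad\text{for all }x\in\mathbb R. \tag{2}$$

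Define

$$s_p=\inf\{\alpha+b:(\alpha,b)\text{ is admissible}\},\qquad b^\star=\frac1{pq^{p-1}}.$$

Lemma 2 shows that $b$ belongs to an admissible pair exactly when $b>b^\star$, and that $s_2=1/2$. In particular, $b^\star\le s_p<\infty$. For $b>b^\star$, set

$$\psi(x)=-\ln\big(1-x+b|x|^p\big),\qquad \hat Y_n(c)=\frac c{n^{1/q}}\sum_{i=1}^n\psi\Big(\frac{Y_i}{cn^{1/p}}\Big).$$

The form of $\hat Y_n$ is that of [6, 14], which goes back to Catoni [5]. Their influence functions are odd, whereas $\psi$ is bounded above and unbounded below. A similar logarithm appears in the dual formulation of the index of [2].

**Theorem 2.** *Let $(\alpha_0,b)$ be admissible and let $\alpha>\alpha_0$. There is $\eta>0$ such that, for all $\nu,c>0$, $n\ge1$, $x\in\mathbb R$, and i.i.d. samples with mean $r$ from a law in $\mathcal H_\nu$,*

$$\begin{aligned}\mathbb P\big(n^{1/q}(r-\hat Y_n(c))\ge b\nu c^{1-p}+x\big)&\le e^{-x/c},\\ \mathbb P\big(n^{1/q}(\hat Y_n(c)-r)\ge \alpha\nu c^{1-p}+x\big)&\le e^{-\eta x/c}.\end{aligned}\tag{3}$$

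*On $\mathcal G_\nu$, the sample mean satisfies (3) with $b=1/2$, any $\alpha>0$, and $\eta=2\alpha$.*

The weaker rate $\eta$ in the upper tail will only affect lower-order terms. Our policy draws a random level that sets both the perturbation and the scale of the estimator.

> **Algorithm 1.** Parameters: $c,\lambda>0$, $\theta\in[1/q,1]$, $\epsilon\in(0,1/2]$.
>
> Let $\underline n$ be the largest point of the grid $\{\lceil(1+\epsilon)^i\rceil:i\ge0\}$ that is at most $n$. Play each action once. Then, in each round:
>
> 1. For every action $a$, draw an independent integer $L\ge1$ with $\mathbb P(L\ge j)=e^{1-j}$.
> 2. If $a$ has been played $n$ times, put $m=\underline n$ and compute from its first $m$ rewards
> $$U_{a,m}(L)=\hat Y_m\big(cL^{\theta-1}\big)+\lambda cL^\theta m^{-1/q}.$$
> 3. Play an action with the largest index $U_{a,m}(L)$.

The index uses none of $K$, $T$ and $t$, and it satisfies Assumption 1 (Appendix B). For $\theta=1$, it is a version of APE² with the new influence function and a geometric perturbation of scale $\lambda$.

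### 4.1 Regret Analysis for General Parameters

**Theorem 3.** *Suppose that the estimator satisfies (3) for every action. Define*

$$w(x)=(\lambda+\epsilon)c\,x^\theta+\alpha\nu c^{1-p}x^{(1-\theta)(p-1)},$$

$$F=\sum_{j\ge1}\exp\Big(\frac{b\nu}{c^p}\,j^{p(1-\theta)}-\Big(\lambda-\frac1q-\epsilon\Big)j\Big).$$

*For all $T\ge K\ge2$, Algorithm 1 has*

$$\mathcal R_T\le K+\big[(1+\epsilon)^2w(\ln K)+Cw(1)\big]M_{K,T}+CcF\,T^{1/p},$$

*where $C$ depends only on $p$, $\epsilon$ and $\eta$.*

The analyses in [1, 6, 14] bound the expected time for which an underestimated optimal action is ignored. For exponential perturbations, this leads to the condition $\lambda>1$ in the proofs of [14]. We truncate that time at $T$ and bound a fractional moment instead. For $\theta=1$, any $\lambda>1/q$ is then allowed, and the optimum lies at this boundary.

### 4.2 Optimal Regret Bounds for Known and Unknown Moments

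We now combine Theorems 1 and 3. The proofs are in Appendix D, and Table 1 summarizes the results.

**Corollary 1 (known moment).** *Let $(\mathcal C,\Gamma)$ be $(\mathcal H_\nu,(ps_p\nu)^{1/p})$ or $(\mathcal G_\nu,\sqrt\nu)$. With the infimum taken over policies satisfying Assumption 1,*

$$\inf\ \limsup_{K\to\infty}\frac{\rho(K;\mathcal C)}{(\ln K)^{1/q}}=\Gamma.$$

*More precisely:*

*(i) For every $\Gamma'>\Gamma$, Algorithm 1 can be tuned so that $\rho(K;\mathcal C)\le\Gamma'(\ln K)^{1/q}+O(1)$.*

*(ii) Suppose that a policy satisfies Assumption 1 and has $\rho(k;\mathcal C)\le k^{O(1)}$ for large $k$. Let $K\to\infty$ with $T/(K\ln K)\to\infty$ and $\ln\ln T=o(\ln K)$. Then*

$$\mathcal R(K,T;\mathcal C)\ge(\Gamma-o(1))(\ln K)^{1/q}M_{K,T}.$$

For unknown $\nu$, fix $g,\theta>0$. Call a function $f:(0,\infty)\to[1,\infty)$ *attainable* if a single policy satisfying Assumption 1 has

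$$\rho(K;\mathcal H_\nu)\le g(\ln K)^\theta+f(\nu)\quad\text{for all }K\ge2\text{ and }\nu>0.$$

**Corollary 2 (unknown moment).** *If $\theta\le1/q$, no function is attainable. If $1/q<\theta\le1$, put $\tau=q\theta$ and*

$$\Phi(\nu)=\frac{\tau-1}{q\tau}\,x_\nu,\qquad x_\nu=\Big(\frac{\nu^{q/p}}{q\tau g^q}\Big)^{1/(\tau-1)}.$$

*Then every attainable $f$ has $\liminf_{\nu\to\infty}\ln f(\nu)/\Phi(\nu)\ge1$. For every $\delta>0$, Algorithm 1 attains some $f$ with $\limsup_{\nu\to\infty}\ln f(\nu)/\Phi(\nu)\le1+\delta$.*

| Setting | Optimal $\rho$ | Limiting parameters |
|---|---|---|
| $\mathcal G_\nu$, known $\nu$ | $\sqrt{\nu\ln K}$ | index $\bar Y+\sqrt{\nu L/n}$ |
| $\mathcal H_\nu$, known $\nu$ | $(ps_p\nu)^{1/p}(\ln K)^{1/q}$ | $\theta=1/q$, $\alpha+b=s_p$ |
| unknown $\nu$, $1/q<\theta<1$ | $g(\ln K)^\theta+e^{\Phi(\nu)}$ | $\lambda=1/(q\theta)$, $b=b^\star$ |
| unknown $\nu$, $\theta=1$ | $g\ln K+\exp\big(\nu/(pq^{2p-1}g^p)\big)$ | $\lambda=1/q$, $b=b^\star$ |

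**Table 1.** Optimal ratios in the asymptotic sense of Corollaries 1 and 2.

The last row shows that the exponential term in (1) is unavoidable. For $p=2$, the optimal exponent is $\nu/(16g^2)$. The choices of [14], namely $b=1/2$ and $\lambda>1$, give an exponent of at least $\nu/(2g^2)$ in Theorem 3. The one-sided influence function gains a factor of two, and the lighter perturbation gains a factor of four. Similarly, the optimal perturbation in the first row has the tail of a Gaussian with half the noise variance.

## 5 Conclusion

We have determined the worst-case price of an index that ignores the number of actions, for both known and unknown moments. The two excess terms of APE² are the two sides of one trade-off, and an asymmetric variant of that algorithm approaches the optimal constants. The lower bounds concern policies satisfying Assumption 1. They do not apply when actions share information or randomness, and we do not know whether (A2) can be removed.

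## A Regret Lower Bound for $K$-Free Policies

Call a round *$\ell$-low* if all its indices are at most $\ell$. The *count* of an action is the number of its earlier plays. The next lemma is a form of the comparison argument of Agrawal and Goyal [1].

**Lemma 1.** *Condition on all the variables $Y_{a,n}$. Fix an action $a$, a count $n$ and a time $t_0\ge K$. Suppose that, in every round $t>t_0$ in which $a$ has count $n$, its index exceeds $\ell$ with probability at least $u$. Then the expected number of $\ell$-low rounds among these is at most $(1-u)/u$.*

*Proof.* We may assume $u>0$. In such a round, condition also on the past and on the other indices. The round can be $\ell$-low only if those indices are all at most $\ell$. In that case it is $\ell$-low with probability at most $1-u$, and $a$ is played with probability at least $u$. Hence

$$\mathbb P(t\text{ is }\ell\text{-low},\ a\text{ has count }n)\le\frac{1-u}u\,\mathbb P(a_t=a,\ a\text{ has count }n).$$

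The events on the right are disjoint for different $t$, so summing gives the claim. ∎

**Proof of Theorem 1.** Put $\ell=(1-2\epsilon)\Delta$, $t_0=\lfloor\epsilon T\rfloor$ and $T'=\lfloor\epsilon^2T/4\rfloor$. Apply (A2) with $\epsilon/2$. If $C$ is large enough, then:

- An action of constant reward $(1-\epsilon)\Delta$ has index above $\ell$ with probability at least $\kappa$.
- An action of constant reward $(1-3\epsilon)\Delta$ and count at least $\epsilon T$ has index above $\ell$ with probability at most $\epsilon$. This uses $(\ln T)^A(\epsilon T)^{-1/q}\le\epsilon\Delta/2$.
- We have $t_0\ge K$, $\epsilon K\ge1$, $n_0\le T'/2$, $k\le T$ and $T(1-\kappa)^{k-1}\le1/16$.

For a reward sequence $y_1,\dots,y_{n_0}$, define

$$u_n=Q_{t_0}(I>\ell\mid y_1,\dots,y_n),\qquad W=\sum_{n=1}^{n_0}\frac1{u_n}\in(0,\infty].$$

Because the policy is $K$-free, $W$ is the same function of the rewards in both problems.

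*Case 1: $\mathbb E_P\min(W,T)\le\epsilon^2T$.* Consider problem (a). Let $Z$ count the $\ell$-low rounds after $t_0$. For a suboptimal action $a$, let $Z_a$ count those in which $a$ has count at most $n_0$. By (A1), Lemma 1 and $Z_a\le T$,

$$\mathbb EZ_a\le\mathbb E_P\min(W,T)\le\epsilon^2T.$$

At most $T/n_0\le K/(1+3\epsilon)$ actions are played more than $n_0$ times. So at least $\epsilon K$ suboptimal actions have $Z_a=Z$. Thus $\epsilon KZ\le\sum_aZ_a$, which gives $\mathbb EZ\le\epsilon T$.

Every play of the optimal action belongs to one of four groups:

1. plays in the first $t_0$ rounds;
2. later plays at a count below $\epsilon T$;
3. later plays at a count of at least $\epsilon T$ with index above $\ell$;
4. later plays in $\ell$-low rounds.

Each group has expected size at most $\epsilon T$. Therefore $\mathcal R_T\ge(1-3\epsilon)(1-4\epsilon)\Delta T$, and (a) holds.

*Case 2: $\mathbb E_P\min(W,T)>\epsilon^2T$.* The event $E=\{W\ge\epsilon^2T/2\}$ then has $P^{\otimes n_0}(E)\ge\epsilon^2/2$. In problem (b), the first $n_0$ rewards of the optimal action therefore lie in $E$ with probability at least $\beta$. Condition on such a reward sequence.

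Generate the index of this action from independent uniform variables $V_t$, so that it exceeds $\ell$ exactly when $V_t<Q_t(I>\ell\mid\text{history})$. Define a counter that equals $1$ after round $k$. In each later round $t$, it moves from $n$ to $n+1$ if $V_t<u_n$.

The time $S$ that the counter needs to reach $n_0+1$ is a sum of independent geometric variables. Thus $\mathbb ES=W$ and $\mathbb ES^2\le2W^2$. The Paley–Zygmund inequality gives

$$\mathbb P(S>T')\ge\mathbb P(S>W/2)\ge1/8.$$

If $W=\infty$, then $S=\infty$ and $\mathbb P(S>T')\ge 1/8$ is trivial.

With probability at least $15/16$, some constant action has index above $\ell$ in every round after the first $k$. On this event, the optimal action can be played in those rounds only when its own index exceeds $\ell$. Since $T'\le t_0$, (A1) shows that its number of plays cannot overtake the counter while the counter is at most $n_0$. Indeed, whenever the two are equal and the action is played, the counter also advances.

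So with conditional probability at least $1/16$, the optimal action is played at most $n_0\le T'/2$ times in the first $T'$ rounds. Hence $\mathcal R_T\ge\beta\epsilon\Delta T'/32$, and (b) holds. ∎

## B Properties of the One-Sided Estimator

**Lemma 2.** *A number $b$ belongs to an admissible pair if and only if $b>b^\star$. In that case, $\psi$ is bounded above and $\psi(x)^2\le C|x|^p$ for some constant $C$. Moreover, $s_2=1/2$.*

*Proof.* The maximum of $(x-1)/x^p$ over $x>0$ is $b^\star$, attained at $x=q$. So the right side of (2) is positive everywhere exactly when $b>b^\star$. It then has a positive minimum, and $\psi$ is bounded above.

Since $p\le2$, we have $\psi(x)=x+O(|x|^p)$ near zero. Also $|\psi(x)|=O(\ln|x|)$ at infinity. Hence $(\psi(x)-x)/|x|^p$ and $\psi(x)^2/|x|^p$ are bounded. Inequality (2) says that $\psi(x)\le x+\alpha|x|^p$, so it holds for large $\alpha$.

For $p=2$, expanding (2) at zero gives $\alpha+b\ge1/2$. The pair $(1/6,1/3)$ is admissible by an inequality of Delyon [7]. To verify it, note that $\ln(1-x+x^2/3)+x+x^2/6$ vanishes at zero and has derivative $x^3/(9-9x+3x^2)$. ∎

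**Proof of Theorem 2.** From $e^{-\psi(x)}=1-x+b|x|^p$ and independence,

$$\mathbb E\exp\Big(-\frac{n^{1/q}\hat Y_n(c)}c\Big)\le\Big(1-\frac r{cn^{1/p}}+\frac{b\nu}{c^pn}\Big)^n\le\exp\Big(-\frac{n^{1/q}r}c+\frac{b\nu}{c^p}\Big).$$

Markov's inequality gives the first bound. For small $\eta\in(0,1]$, Taylor's formula and Lemma 2 give, for all $x$,

$$e^{\eta\psi(x)}\le1+\eta\psi(x)+\eta^2\psi(x)^2e^{\sup\psi}\le1+\eta x+\eta\alpha|x|^p.$$

The same computation now yields the second bound. For the sample mean on $\mathcal G_\nu$, apply Markov's inequality to $\mathbb Ee^{u\sqrt n(\bar Y-r)}\le e^{\nu u^2/2}$ with $u=-1/c$ and with $u=2\alpha/c$. ∎

**Algorithm 1 satisfies Assumption 1.** The index ignores $t$, so (A1) holds. We have $x-b|x|^p\le\psi(x)\le x+\alpha|x|^p$. On constant data $y>0$, the estimate at level $j$ therefore differs from $y$ by at most $(\alpha+b)y^p(cj^{\theta-1})^{1-p}$. For the sample mean, the difference is zero.

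Given a tolerance $\epsilon'\in(0,1)$, choose $J$ with $\mathbb P(L>J)\le\epsilon'$. Then choose $y_0$ so that this difference is at most $\epsilon'y$ for all $j\le J$ and $y\le y_0$. At these levels the perturbation lies in $(0,2\lambda cJn^{-1/q}]$. This proves (A2).

## C Regret Upper Bound

**Proof of Theorem 3.** Write $c_j=cj^{\theta-1}\le c$ and $\bar w=w(\ln K)$. Then $w(j)=(\lambda+\epsilon)jc_j+\alpha\nu c_j^{1-p}$. The grid satisfies $n/(1+\epsilon)\le\underline n\le n$. Define

$$X_{a,m}=\sup_{j\ge1}\big[m^{1/q}(U_{a,m}(j)-r_a)-w(j)\big]_+ .$$

By (3) and a union bound, for $y\ge0$,

$$\mathbb P(X_{a,m}>y)\le\sum_{j\ge1}e^{-\eta\epsilon j-\eta y/c_j}\le\frac{e^{-\eta y/c}}{\eta\epsilon}. \tag{4}$$

For $t>K$, let $I_t$, $L_t$ and $n_t$ be the index, level and count of the action played, and let $m_t=\underline{n_t}$. Then $\Delta_{a_t}\le\bar wm_t^{-1/q}+e_t$, where

$$e_t=[w(L_t)-\bar w]_+\,m_t^{-1/q}+X_{a_t,m_t}\,m_t^{-1/q}+[r^\star-I_t]_+ .$$

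Call round $t$ *ordinary* if $\Delta_{a_t}\le(1+\epsilon)\bar wm_t^{-1/q}$. If action $a$ is played in $N\ge1$ ordinary rounds, the last of them has $m_t\ge N/(1+\epsilon)$. Hence $N\Delta_a\le(1+\epsilon)^2\bar wN^{1/p}$. By Hölder's inequality, ordinary rounds cost at most $(1+\epsilon)^2\bar wM_{K,T}$ in total.

Every other round $t>K$ has $\Delta_{a_t}\le2e_t/\epsilon$, and the first $K$ rounds cost at most $K$. It remains to bound the three parts of $\mathbb E\sum_te_t$.

*Large perturbations.* Both exponents in $w$ lie in $[0,1]$, so

$$[w(L_t)-\bar w]_+\le w(1)\big(1+[L_t-\ln K]_+\big).$$

A union bound over the actions gives $\mathbb P(L_t>\ln K+y)\le e^{1-y}$. Thus $\mathbb E[w(L_t)-\bar w]_+^3\le Cw(1)^3$. Put $\xi=3/(2q)\le3/4$, and let $N_a$ be the total number of plays of $a$. Since $m_t\ge n_t/2$, every trajectory satisfies

$$\sum_tm_t^{-\xi}\le8\sum_aN_a^{1-\xi}\le8K^\xi T^{1-\xi}.$$

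Hölder's inequality with exponents $3$ and $3/2$ bounds the first part by $Cw(1)M_{K,T}$.

*Overestimation.* Put $\delta=c(K/T)^{1/q}$. Each action is played at most once at each count, so

$$\sum_tX_{a_t,m_t}m_t^{-1/q}\le\delta T+\sum_a\sum_{n\ge1}\big[2X_{a,\underline n}\,n^{-1/q}-\delta\big]_+ .$$

By (4), all the $X_{a,m}$ are stochastically dominated by one variable $X$ with $\mathbb EX^q\le Cc^q$. Summing over $n\le(2X/\delta)^q$ gives

$$\sum_{n\ge1}\big[2Xn^{-1/q}-\delta\big]_+\le p(2X)^q\delta^{1-q}.$$

The second part is therefore at most $\delta T+CKc^q\delta^{1-q}=(1+C)cM_{K,T}$. This has the required form because $c\le w(1)/\epsilon$.

*Underestimation.* Fix an optimal action $a^\star$. For a grid point $m$, let $Z_m(x)$ count the $(r^\star-x)$-low rounds in which the count $n$ of $a^\star$ has $\underline n=m$. Then

$$\sum_t[r^\star-I_t]_+=\sum_{m\le T}\int_0^\infty Z_m(x)\,dx,$$

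where the sum runs over grid points. Let $B_j$ be the indicator of $\{U_{a^\star,m}(j)\le r^\star-x\}$, and let $u=\sum_j\mathbb P(L=j)(1-B_j)$. At most $m$ counts have $\underline n=m$. With $\gamma=1/q+\epsilon\le1$, Lemma 1 gives

$$\mathbb E[Z_m(x)\mid\text{rewards}]\le\min\Big(T,\ m\frac{1-u}u\Big)\le T^{1-\gamma}m^\gamma\Big(\frac{1-u}u\Big)^\gamma .$$

We claim that

$$\Big(\frac{1-u}u\Big)^\gamma\le e\sum_{j\ge1}e^{\gamma j}B_j .$$

If every $B_j$ is $0$, the left side vanishes. If every $B_j$ is $1$, the right side is infinite. Otherwise, let $J$ be the first level with $B_J=0$. Then $u\ge\mathbb P(L=J)\ge e^{-J}$, so the left side is at most $e^{\gamma J}$. If $J\ge2$, the term $j=J-1$ covers this. If $J=1$, any nonzero term does.

By (3), $\mathbb EB_j\le\exp(b\nu c_j^{-p}-\lambda j-xm^{1/q}/c_j)$. Integrating over $x$ and using $c_j\le c$ bounds the third part by

$$ecF\,T^{1-\gamma}\sum_{m\le T}m^{\epsilon}\le CcF\,T^{1/p},$$

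since the grid is geometric. ∎

## D Optimal Bounds for Known and Unknown Moments

We first construct the hardest pair of laws in $\mathcal H_\nu$. The argument is a convex duality, in the spirit of those used in [2, 15].

**Lemma 3.** *Fix $\nu>0$ and $0<s<s_p$. For all small $d>0$, there are $P,P'\in\mathcal H_\nu$ with means $0$ and $\Delta$ such that*

$$(ps\nu)^{1/p}(qd)^{1/q}\le\Delta=O(d^{1/q}).$$

*Moreover, under $P$, the variable $\ln(dP/dP')$ has mean at most $d$ and variance $O(d)$.*

*Proof.* By rescaling, assume $\nu=1$. For a finite family of triples with $\omega_i>0$, $z_i>0$ and $x_i\ne0$, put

$$G=\sum_i\omega_i(z_i-1)x_i,\qquad D=\sum_i\omega_i(z_i-1-\ln z_i).$$

The vectors $\big(\sum_i\omega_i|x_i|^p,\ \sum_i\omega_iz_i|x_i|^p,\ G-D\big)$ form a convex cone. We claim that it meets the open set $\{(u,v,y):u<1,\ v<1,\ y>s\}$.

Otherwise, some nonzero functional $\gamma y-\alpha u-bv$ is nonpositive on the cone and nonnegative on that set. The second property forces $\alpha,b,\gamma\ge0$ and $\gamma s\ge\alpha+b$. Hence $\gamma>0$, and we may take $\gamma=1$. Applying the first property to a single triple gives

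$$1+\ln z-z(1-x+b|x|^p)\le x+\alpha|x|^p .$$

The choice $z=e^{x+\alpha|x|^p}$ yields (2). So $(\alpha,b)$ is admissible with $\alpha+b\le s<s_p$, a contradiction.

Take a family given by the claim. Its defining inequalities are strict, so we may assume that the $x_i$ are distinct. Put $D'=G-s>D\ge0$. By the weighted AM–GM inequality,

$$G=D'+s\ge(qD')^{1/q}(ps)^{1/p}.$$

Put $\pi=d/D'$. At each point $x_i\pi^{-1/p}$, let $P$ have mass $\pi\omega_i$ and let $P'$ have mass $\pi\omega_iz_i$. Both laws put their remaining mass at zero.

Their $p$-th moments are fixed numbers below $1$. Their means differ by $\Delta=G\pi^{1/q}$, which satisfies the stated bounds. Under $P$, the log-likelihood ratio has mean $\pi D+O(\pi^2)\le d$ and second moment $O(\pi)$. Finally, translate both laws so that $P$ has mean zero. The shift is $O(\pi^{1/q})$, so the moments stay below $1$ for small $d$. ∎

For $\mathcal G_\nu$, the laws $N(0,\nu)$ and $N(\sqrt{2\nu d},\nu)$ have the same properties with $s=1/2$.

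**Proof of Corollary 1.** (i) By Theorem 2, choose an estimator satisfying (3) with $s=\alpha+b$ arbitrarily close to $s_p$, or to $1/2$ for $\mathcal G_\nu$. Set

$$\theta=\frac1q,\qquad c=(ps\nu)^{1/p},\qquad\lambda=\frac1q+2\epsilon+\frac b{ps}.$$

Then $F=\sum_je^{-\epsilon j}$ and $w(x)=(1+3\epsilon)c\,x^{1/q}$. Theorem 3 with small $\epsilon$ gives the claim, since $K\le M_{K,T}$.

(ii) Fix $\epsilon\in(0,1/10)$. Take the pair from Lemma 3, or the Gaussian pair, with

$$d=(1-6\epsilon)\frac{K\ln K}{qT}.$$

The conditions on $T$ ensure that Theorem 1 applies for large $K$. We have $n_0\le(1+4\epsilon)T/K$ and $n_0d\to\infty$. By Chebyshev's inequality, the log-likelihood ratio of $n_0$ samples exceeds $(1+\epsilon)n_0d$ with $P$-probability $o(1)$. A change of measure gives

$$\beta\ge\Big(\frac{\epsilon^2}2-o(1)\Big)e^{-(1+\epsilon)n_0d}\ge\frac{\epsilon^2}4K^{-(1-\epsilon)/q}.$$

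Alternative (b) would give regret $\Omega(K^{\epsilon/q}T^{1/p})$ with $k=\lceil C\ln T\rceil=K^{o(1)}$ actions. This contradicts $\rho(k;\mathcal C)\le k^{O(1)}$. So (a) holds for large $K$, and

$$\mathcal R(K,T;\mathcal C)\ge(1-7\epsilon)(1-6\epsilon)(ps\nu)^{1/p}(\ln K)^{1/q}M_{K,T}.$$

Let $\epsilon\downarrow0$ and, for $\mathcal H_\nu$, let $s\uparrow s_p$.

Any policy for which the limit superior in the corollary is finite meets the hypothesis of (ii). Taking $T=K^2$ and using (i) proves the stated equality. ∎

**Proof of Corollary 2.** If $\theta\le1/q$, an attainable $f$ would give $\limsup_K\rho(K;\mathcal H_\nu)/(\ln K)^{1/q}\le g$ for every $\nu$. This contradicts Corollary 1 for large $\nu$. Now let $1/q<\theta\le1$.

*Lower bound.* Fix a small $\epsilon$ and let $\nu\to\infty$. Set

$$K=\lceil e^{x_\nu}\rceil,\qquad T=K^2,\qquad\Delta=\frac{g(\ln K)^\theta}{(1-8\epsilon)K^{1/q}},\qquad\pi=\Delta^q\nu^{-q/p}.$$

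Let $P$ be the point mass at zero. As in the two-point construction of [4], let $P'$ have mass $\pi$ at $\Delta/\pi$ and the rest at zero. Its mean is $\Delta$ and its $p$-th moment is $\nu$. Theorem 1 applies for large $\nu$.

Problem (a) is noiseless and lies in $\mathcal H_1$. For large $K$, its regret is at most

$$\big(g(\ln K)^\theta+f(1)\big)M_{K,T}<(1-7\epsilon)\Delta T.$$

So (b) holds, with $\beta=(1-\pi)^{n_0}$. Since $\pi\to0$, the definition of $x_\nu$ gives

$$-\ln\beta\le(1+O(\epsilon))\,g^qx_\nu^\tau\nu^{-q/p}=(1+O(\epsilon))\frac{x_\nu}{q\tau}.$$

Problem (b) lies in $\mathcal H_\nu$ and has $k=O(x_\nu)$ actions. Dividing its regret by $M_{k,T}$ gives

$$g(\ln k)^\theta+f(\nu)\ge\frac{g\beta}C\Big(\frac Kk\Big)^{1/q}.$$

Therefore, for large $\nu$,

$$\ln f(\nu)\ge\frac{x_\nu}q-(1+O(\epsilon))\frac{x_\nu}{q\tau}-O(\ln x_\nu)\ge(1-O(\epsilon))\,\Phi(\nu).$$

Let $\epsilon\downarrow0$.

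*Upper bound.* Put $g'=g/[(1+\epsilon)^2(1+4\tau\epsilon)]$. Run Algorithm 1 with

$$b=(1+\epsilon)b^\star,\qquad c=\tau g',\qquad\lambda=\frac1\tau+2\epsilon.$$

These parameters do not involve $\nu$. By Lemma 2 and Theorem 2, (3) holds with some $\alpha$ and $\eta$ that do not involve $\nu$ either.

Since $\theta>1/q$, we have $(1-\theta)(p-1)<\theta$. Young's inequality then gives

$$(1+\epsilon)^2w(x)\le gx^\theta+H(\nu)\quad\text{for all }x>0,$$

where $H$ is a constant times a power of $\nu$.

It remains to bound $F$. Let $x'$ and $\Phi'$ be the values of $x_\nu$ and $\Phi(\nu)$ with $(\nu,g)$ replaced by $((1+\epsilon)\nu,g')$. Put $\zeta=p(1-\theta)\in[0,1)$, so that $1-\zeta=(\tau-1)(p-1)$. The definitions give

$$\frac{b\nu}{c^p}=\frac{x'^{\,1-\zeta}}{p\tau},\qquad\lambda-\frac1q-\epsilon=\frac\zeta{p\tau}+\epsilon .$$

By the weighted AM–GM inequality, the exponent of the $j$-th term of $F$ satisfies

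$$\frac{x'^{\,1-\zeta}j^\zeta-\zeta j}{p\tau}-\epsilon j\le\frac{(1-\zeta)x'}{p\tau}-\epsilon j=\Phi'-\epsilon j .$$

Thus $F\le e^{\Phi'}/\epsilon$, and Theorem 3 shows that

$$f(\nu)=1+H(\nu)+Cw(1)+Cc\,e^{\Phi'}/\epsilon$$

is attainable. The first three terms grow polynomially in $\nu$, whereas $\Phi'=(1+O(\epsilon))\Phi(\nu)$ is a constant times a positive power of $\nu$. Hence $\limsup_{\nu\to\infty}\ln f(\nu)/\Phi(\nu)\le1+O(\epsilon)$. ∎
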